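# Differentially Private Convex Optimization with Many Regularizers and Heavy-Tailed Data: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regularized model is seldom fitted only once, and under differential privacy (DP) each further fit consumes privacy budget. We show that the cost of a sequence of convex problems is governed by the description length of their solutions. Suppose that gradients have $k\ge2$ moments and that some unknown rule of description length $m$ answers every problem to accuracy $\alpha$. Our online $(\epsilon,\delta)$-DP algorithm then answers all of them with population excess risk $\tilde O[\alpha+n^{-1/2}+\{\sqrt m/(n\epsilon)\}^{1-1/k}]$. The regularizers are arbitrary, their number enters only logarithmically, and there is no explicit dependence on the dimension. Under concentrated DP, a sample size proportional to $\sqrt m$ is also necessary, for every model and every finite family of regularizers. As an application, we obtain the minimax rates, up to logarithmic factors, for sequences whose solutions are covered by $M$ unknown points.

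*Key words and phrases:* Description length, minimax lower bound, non-smooth regularization, privacy protection, proximal map.

## 1. Introduction

An analyst working with sensitive data typically compares several penalties, adds constraints, and reweights coefficients in the light of earlier fits. Most privacy theory for convex optimization concerns a single fit. Dividing the budget among $Q$ fits inflates the noise by a factor of $\sqrt Q$, however similar their solutions turn out to be.

Xie et al. studied one regularized fit with heavy-tailed responses. They asked for lower bounds, and whether other notions of privacy give better trade-offs. We consider these questions for a whole analysis. A dataset $D=\{z_1,\dots,z_n\}$ is drawn independently from a distribution $\mathcal D$, and $L(\beta)=\mathbb E[\ell(\beta,z)]$ for a convex loss $\ell$. Convex regularizers $g_1,\dots,g_Q$ arrive one at a time. On receiving $g_t$, we must release an approximate solution $\hat\beta_t$ of

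$$\min_{\beta\in\mathcal B}\{L(\beta)+g_t(\beta)\},\qquad \mathcal B\subset\mathbb R^p. \tag{1.1}$$

Let $\mathcal E_t(\beta)$ be the excess risk of $\beta$ in (1.1). Our criterion is $\max_t\mathcal E_t(\hat\beta_t)$. The norm $\|\cdot\|$ is Euclidean, and $c$ denotes positive absolute constants. The notation $\tilde O$ hides powers of logarithms of $n$, $p$, $Q$, $1/\delta$, and the inverse failure probability.

A *rule* $\pi$ assigns a point $\pi(g)\in\mathcal B$ to each regularizer $g$. Given a public prior $w_0$ on rules, the description length of $\pi$ is $m=\log\{1/w_0(\pi)\}$. We make three contributions.

1. We give an online algorithm that competes with every rule at a privacy cost of $\tilde O[\{\sqrt m/(n\epsilon)\}^{1-1/k}]$ (Theorem 2). It needs no smoothness constant, no strong convexity, and no knowledge of $m$. The exponential mechanism has $m$ in place of $\sqrt m$ and needs all the regularizers in advance.

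2. We prove a converse for every model and every finite family of regularizers (Theorem 3). Up to logarithms and the dependence on the accuracy, the sample complexity under concentrated DP is the square root of the best description length.

3. If $M$ unknown points solve all the problems, we show that the minimax privacy cost is $\{\sqrt{pM}/(n\epsilon)\}^{1-1/k}$. For uniformly smooth losses, the setting of Xie et al., it is $\{\sqrt p/(n\epsilon)\}^{1-1/k}+\sqrt{pM}/(n\epsilon)$. Both statements hold up to logarithms when $p\gtrsim\log M$ (Corollaries 1 and 2, Theorem 4).

All proofs appear in the supplementary material after Section 7.

## 2. Related Work

Wang et al. (2020), Kamath et al. (2022), and Hu et al. (2022) studied a single private fit with heavy-tailed data. Asi et al. (2024) attained the rate $n^{-1/2}+\{\sqrt p/(n\epsilon)\}^{1-1/k}$, nearly matching the lower bound of Lowy and Razaviyayn (2023). Lowy (2026) settled the pure DP case up to a logarithmic factor. Private tuning (Liu and Talwar, 2019) searches among many fits but releases only one.

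Ullman (2015) was the first to answer exponentially many convex minimization queries, and Feldman et al. (2017) improved his dependence on $p$. These methods learn the data distribution on a finite universe $\mathcal Z$. For Lipschitz losses they reach an error of order $\{\sqrt{\log|\mathcal Z|}/(n\epsilon)\}^{1/2}$, which does not improve when the solutions are simple.

Beimel et al. (2013) characterized pure DP learning by a description length, on which the sample size depends linearly. For general selection problems, the linear dependence persists under $(\epsilon,\delta)$-DP (Steinke and Ullman, 2017). A square-root dependence is known for *scalar queries of low sensitivity* (Dwork et al., 2010). That result does not cover (1.1): minimizers are unstable vectors, and a rule that lists them need not describe the gradients used to find them.

We borrow lazy reweighting from Roth and Roughgarden (2010) and Hardt and Rothblum (2010), and the use of a first-order certificate to drive it from Ullman (2015). Geometric sequences of proximal problems appear in Feldman et al. (2020). The new ingredient is a family of tests and updates whose privacy cost is proportional to the progress they make.

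## 3. Preliminaries

### 3.1 Proximal maps and rules

For a proper, convex, lower semicontinuous function $f$ on $\mathcal B$, let

$$\operatorname{prox}_{\gamma,f}(\beta)=\arg\min_{y\in\mathcal B}\{f(y)+(2\gamma)^{-1}\|y-\beta\|^2\}.$$

The point $y=\operatorname{prox}_{\gamma,f}(\beta)$ satisfies

$$\langle\beta-y,\beta'-y\rangle\le\gamma\{f(\beta')-f(y)\}\quad\text{for all }\beta'\in\mathcal B. \tag{3.1}$$

Rules range over any measurable space on which the maps $\pi\mapsto\pi(g)$ are measurable. For a distribution $\nu$ on rules, write

$$\beta_t^\nu=\int\pi(g_t)\,\nu(d\pi),\qquad m(\nu)=\mathrm{KL}(\nu\,\|\,w_0).$$

For a point mass, $m(\nu)$ is the description length defined above.

### 3.2 Differential privacy

Two datasets are adjacent if they differ in one record. For an interactive mechanism, the following conditions must hold for the transcript of its interaction with every analyst.

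**Definition 1.** Let $P$ and $P'$ be the output laws on adjacent datasets. A mechanism is $(\epsilon,\delta)$-DP if $P(O)\le e^\epsilon P'(O)+\delta$ for all such pairs and all events $O$. It is $\rho$-zero-concentrated DP ($\rho$-zCDP) if $\mathbb E_{P'}[(dP/dP')^a]\le e^{a(a-1)\rho}$ for all such pairs and all $a>1$.

We use the following facts from Bun and Steinke (2016).

- An $(\epsilon,0)$-DP mechanism is $\epsilon^2/2$-zCDP, and zCDP parameters add under sequential composition.
- Adding $\mathcal N(0,\sigma^2I_p)$ to a statistic of $\ell_2$ sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
- A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
- Its output laws on any two datasets of size $n$ have Kullback–Leibler divergence at most $\rho n^2$.

For $\epsilon\le1$ and $\delta\le1/2$, taking $\rho=\epsilon^2/\{16\log(1/\delta)\}$ therefore makes our algorithms $(\epsilon,\delta)$-DP.

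### 3.3 Assumptions

**(A1)** The set $\mathcal B$ is compact and convex, with diameter at most one. Each $g_t:\mathcal B\to(-\infty,\infty]$ is proper, convex, and lower semicontinuous.

**(A2)** Each $\ell(\cdot,z)$ is convex and continuously differentiable. A known envelope $b(z)\ge\sup_{\beta\in\mathcal B}\|\nabla\ell(\beta,z)\|$ satisfies $\mathbb E[b(z)^k]\le1$ for a known $k\in[2,\infty]$. For $k=\infty$, this means $b\le1$.

**(A3)** One of the following holds.

- (i) The regularizers are fixed before the data are drawn, although they are revealed one at a time.
- (ii) The loss has the generalized linear form $\ell(\beta,z)=\varphi(x^\top\beta,z)$, where $x$ is the feature vector of $z$. Each $g_t$ may then depend arbitrarily on earlier answers.

**(A4)** Each $\nabla\ell(\cdot,z)$ is 1-Lipschitz on $\mathcal B$.

Among our upper bounds, only Corollary 2 uses (A4). Privacy never depends on the moment condition or on (A3). We take $n\ge4$ and $\rho\le1$. We also fix $\beta_0\in\mathcal B$ and subtract $\ell(\beta_0,z)$ from the loss, so that $\ell(\beta_0,z)=0$.

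For diameter $\Delta$ and $\mathbb E[b^k]\le G^k$, rescaling multiplies the bounds by $G\Delta$. Xie et al. assume $K_2$-smooth losses, with a bounded mean and a bounded central moment for each gradient coordinate. If both bounds equal one, we may take $b(z)=\|\nabla\ell(\beta_0,z)\|+K_2\Delta$ and $G=2\sqrt p+K_2\Delta$. Assumptions (A2) and (A4) then hold after rescaling.

## 4. A Basic Algorithm for Lipschitz Losses

We begin with an average $\widehat L$ of $n$ convex, $C$-Lipschitz losses. Let $\widehat{\mathcal E}_t$ denote the excess risk for $\widehat L+g_t$.

Algorithm 1 maintains a distribution on rules and proposes their average answer. It checks this proposal by taking proximal steps of several sizes. If no step moves it far, the proposal is nearly optimal. Otherwise, a noisy copy of the step is used to reweight the rules. Below, $\mathrm{Lap}(\sigma)$ denotes a fresh Laplace variable with scale $\sigma$.

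> **Algorithm 1** Private proximal reweighting
>
> **Input:** $\widehat L$, Lipschitz constant $C$, prior $w_0$, tolerance $A>0$, budget $V\ge0$, confidence parameter $\tau\ge1$.
>
> Set $J=\lceil2\log_2(2+C/A)\rceil$. For $0\le j\le J$, set $\kappa_j=2^{-j}$, $\gamma_j=\kappa_j/A$, and $\sigma_j=\sqrt{\kappa_j}/(2\tau)$.
>
> Initialize $w\leftarrow w_0$, $S\leftarrow0$, and $\eta_j\leftarrow\mathrm{Lap}(\sigma_j)$ for $j<J$.
>
> For each arriving regularizer $g$:
>
> 1. Set $\bar\beta\leftarrow\int\pi(g)\,w(d\pi)$.
> 2. For $j=0,\dots,J-1$, compute $u_j=\bar\beta-\operatorname{prox}_{\gamma_j,\widehat L+g}(\bar\beta)$ and test whether $\|u_j\|+\mathrm{Lap}(\sigma_j)\ge3\sqrt{\kappa_j}+\eta_j$. Stop at the first positive test.
> 3. If test $j$ is positive, draw $\tilde u=u_j+\mathcal N(0,\kappa_jI_p)$. Multiply $w(d\pi)$ by $e^{-\langle\tilde u,\pi(g)\rangle}$ and renormalize. Add $\kappa_j$ to $S$ and redraw $\eta_j$. **Halt** if $S>V$, and otherwise return to step 1.
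> 4. If all tests are negative, **output** $\operatorname{prox}_{\gamma_J,g}(\bar\beta)$.

**Proposition 1.** *Algorithm 1, including its test outcomes and the vectors $\tilde u$, is $\rho_0$-zCDP with $\rho_0=74\tau^2C^2(V+3)/(nA)^2$.*

The algorithm draws at most $T=(J+1)\{Q+1+(V+1)2^J\}$ Laplace variables. The next result holds for every dataset and for adaptively chosen regularizers.

**Theorem 1.** *Under (A1), both of the following hold with probability at least $1-(T+1)e^{-\tau}$.*

*(a) Every answer satisfies $\widehat{\mathcal E}_t(\hat\beta_t)\le(8J+1)A$.*

*(b) The algorithm does not halt if some $\nu$ with $m(\nu)+\tau\le V$ satisfies $\widehat{\mathcal E}_t(\beta_t^\nu)\le A$ for every regularizer received.*

**Remark 1.** An update at level $j$ makes progress of order $\kappa_j$ toward a good rule, and the total progress is at most about $m$. Detecting and performing this update costs $\tilde O\{\kappa_jC^2/(nA)^2\}$ in privacy. Small updates may be numerous, but they are proportionally cheap. Testing the excess risk directly would cost $C^2/(nA)^2$ per update, whatever its size. For $C=1$, this would give an error of order $\{\sqrt m/(n\epsilon)\}^{1/2}$ rather than $\sqrt m/(n\epsilon)$.

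## 5. Population Guarantees for Heavy-Tailed Data

### 5.1 An oracle inequality

Algorithm 2 discards records with a large envelope, as in Asi et al. (2024). It doubles its tolerance whenever the budget runs out, and so adapts to the best rule.

> **Algorithm 2** Adaptive reweighting for solving (1.1)
>
> **Input:** dataset $D$, prior $w_0$, moment order $k$, number of problems $Q$, privacy parameter $\rho$, failure probability $\zeta$.
>
> Set $\tau=c_0\log(nQ/\zeta)$ for a sufficiently large absolute constant $c_0$.
>
> For $\alpha=2^i\sqrt{\tau/n}$, $i=0,1,\dots$, while $\alpha\le1$, run the following *epoch*:
>
> 1. Set $C=\alpha^{-1/(k-1)}$, $A=30\alpha$, and $V=\rho(nA)^2/(592\tau^4C^2)-3$. Skip the epoch if $V<0$.
> 2. Set $\widehat L(\beta)=n^{-1}\sum_{z\in D}\ell(\beta,z)1\{b(z)\le C\}$.
> 3. Run Algorithm 1 from the prior $w_0$, starting at the first unanswered regularizer, until it halts.
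>
> Answer any remaining $g_t$ with a minimizer of $g_t$.

**Theorem 2.** *Algorithm 2 is $\rho$-zCDP. Define*

$$r(\nu)=\max_{t\le Q}\mathcal E_t(\beta_t^\nu)+\sqrt{\frac\tau n}+\left\{\frac{\tau^2\sqrt{m(\nu)+\tau}}{n\sqrt\rho}\right\}^{1-1/k},\qquad r=\min\{1,\inf_\nu r(\nu)\}.$$

*Under (A1)–(A3), with probability at least $1-\zeta$,*

$$\max_{t\le Q}\mathcal E_t(\hat\beta_t)\le c\,r\log(e/r).$$

**Remark 2.** The best rule may depend on $\mathcal D$. For example, suppose that $L$ is uniformly within $\alpha$ of one of $e^m$ known continuous functions $L'$. Take the uniform prior on the rules $g\mapsto\arg\min(L'+g)$. Theorem 2 then answers arbitrary convex regularizers with error $\tilde O[\alpha+n^{-1/2}+\{\sqrt{m+1}/(n\sqrt\rho)\}^{1-1/k}]$.

### 5.2 Solution sets with a small cover

A short description can exist without any model for $L$. Let $M_s(\alpha)$ be the smallest size of a set $X\subset\mathcal B$ of $s$-sparse vectors such that

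$$\min_{y\in X}\min_{\beta\in\mathcal B}\{\mathcal E_t(\beta)+\|\beta-y\|\}\le\alpha\quad\text{for all }t\le Q. \tag{5.1}$$

Set $M_s(\alpha)=\infty$ if no such set exists. The number $M_p(\alpha)$ is at most the $\alpha$-covering number of any choice of exact solutions. It is also at most the size of any list that contains an $\alpha$-optimal point for each problem.

**Corollary 1.** *There is a prior, depending only on $\mathcal B$ and $n$, for which the following holds. Under (A1)–(A3), with probability at least $1-\zeta$, Algorithm 2 satisfies*

$$\max_t\mathcal E_t(\hat\beta_t)\le\tilde O\left(n^{-1/2}+\inf_{1\le s\le p,\ \alpha\ge0}\left[\alpha+\left\{\frac{\sqrt{sM_s(\alpha)}}{n\sqrt\rho}\right\}^{1-1/k}\right]\right).$$

The algorithm knows neither the cover nor which problems share a solution. Storing and reusing earlier answers would not by itself give this bound. Two problems can share a near-optimal point even though the answer returned for one is poor for the other.

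Under (A4), the heavy-tailed part of the gradient does not depend on $\beta$, so it needs to be estimated only once.

**Corollary 2.** *Under (A1)–(A4), there is an online $\rho$-zCDP algorithm such that, with probability at least $1-\zeta$,*

$$\max_t\mathcal E_t(\hat\beta_t)\le\tilde O\left[n^{-1/2}+\left(\frac{\sqrt p}{n\sqrt\rho}\right)^{1-1/k}+\inf_{1\le s\le p,\ \alpha\ge0}\left\{\alpha+\frac{\sqrt{sM_s(\alpha)}}{n\sqrt\rho}\right\}\right].$$

**Remark 3.** A sequence with up to $(n\sqrt\rho/\sqrt p)^{2/k}$ distinct solutions is thus answered at the optimal rate for one fit. Consider the scaling of Xie et al., with $k=2$ and constant $K_2$ and $\Delta$. The bound for such a sequence is $\tilde O\{\sqrt{p/n}+p^{3/4}(n\epsilon)^{-1/2}\}$. Their bound for a single fit is $\tilde O\{p^{2/3}(n\epsilon)^{-1/3}\}$, which is larger throughout their range $p\le\sqrt{n\epsilon}$.

## 6. Lower Bounds

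### 6.1 Description length is always necessary

Fix a loss, distinct regularizers $g_1,\dots,g_Q$, and any set $\mathcal P$ of distributions satisfying (A1) and (A2). For $\mathcal D\in\mathcal P$, let $K_{\mathcal D}(\alpha)\subset\mathcal B^Q$ be the set of answer lists with maximal excess risk at most $\alpha$. Following Beimel et al. (2013), define

$$m^*(\alpha)=\inf_w\sup_{\mathcal D\in\mathcal P}\log\frac1{w\{K_{\mathcal D}(\alpha)\}},$$

where $w$ ranges over distributions on $\mathcal B^Q$.

**Theorem 3.** *Let $0<\alpha\le1$.*

*(a) Suppose that a $\rho$-zCDP algorithm has maximal excess risk at most $\alpha$ with probability at least $1/2$, for every $\mathcal D\in\mathcal P$. Then $2\rho n^2\ge m^*(\alpha)-2$.*

*(b) Conversely, suppose that*

$$n\ge\frac{\tau}{\alpha^2}+\frac{\tau^2}{\alpha^{k/(k-1)}}\sqrt{\frac{m^*(\alpha)+2\tau}{\rho}}.$$

*Then some $\rho$-zCDP algorithm has maximal excess risk at most $c\,\alpha\log(e/\alpha)$ with probability at least $1-\zeta$, for every $\mathcal D\in\mathcal P$.*

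**Remark 4.** If an $(\epsilon,0)$-DP algorithm achieves the accuracy in (a) with $n_0$ records, group privacy gives $m^*(\alpha)\le\epsilon n_0+\log2$. For fixed $\alpha$, part (b) then needs only $\tilde O\{\sqrt{(1+\epsilon n_0)/\rho}\}$ records. The quadratic saving of concentrated over pure DP, familiar from mean estimation, therefore holds for every problem of the form (1.1). The price is a factor $c\log(e/\alpha)$ in accuracy.

### 6.2 Optimality of the rates

**Theorem 4.** *Let $\epsilon\le1$, $\delta\le1/n$, $p\ge2$, and $\lfloor p/2\rfloor\ge16\log M$, and let $\mathcal B$ be the ball of radius $1/2$. There are a loss and $M$ quadratic regularizers with the following property. For every $(\epsilon,\delta)$-DP algorithm, some distribution satisfying (A2) gives*

$$\max_{t\le M}\mathcal E_t(\hat\beta_t)\ge c\min\left\{1,\frac{\sqrt{pM}}{n\epsilon}\right\}^{1-1/k}$$

*with probability at least $1/48$. For $M=1$, the loss satisfies (A4). For every $M$, the bound with exponent one holds for a loss satisfying (A4).*

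The term $n^{-1/2}$ is necessary even without privacy (Nemirovski and Yudin, 1983). Hence, under the conditions of Theorem 4, Corollaries 1 and 2 are minimax optimal up to logarithms over sequences with $M_p(0)\le M$. After multiplication by $\lfloor p/2\rfloor^{1/2}$, the hard losses also satisfy the coordinatewise moment condition of Xie et al.

## 7. Discussion

The privacy cost of a convex analysis grows with the square root of the description length of its answers. It is almost insensitive to the number of questions asked.

Several matters remain open. First, our results are statistical. Algorithm 1 integrates over rules, which may take time exponential in $m$, and we report no numerical study. Second, the two parts of Theorem 3 differ by a power of $\alpha$. Theorem 4 shows that this power is sometimes needed, but we do not determine it for each model. Third, coordinatewise moments introduce a factor $\sqrt p$ through $G$, so our bounds do not replace the lasso-specific result of Hu et al. (2022). Finally, we have not pursued faster rates under strong convexity.

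## Supplementary Material

### S1. Proof of Proposition 1

The objective defining $u_j$ is $1/\gamma_j$-strongly convex. Replacing one record changes it by a $2C/n$-Lipschitz function. Given the past transcript, $u_j$ therefore has sensitivity at most $\Delta_j=2C\kappa_j/(nA)$. A Gaussian release at level $j$ has zCDP cost

$$\Delta_j^2/(2\kappa_j)=2\kappa_jC^2/(nA)^2.$$

Call the tests that share one draw of $\eta_j$ a *run*. A run consists of negative outcomes, possibly followed by one positive outcome. As in the sparse vector technique (Dwork and Roth, 2014), shift $\eta_j$ by $\Delta_j$ and the noise of the positive test by $2\Delta_j$. This shows that the probability of any such outcome sequence changes by a factor of at most $e^{\epsilon_j}$ between adjacent datasets, where $\epsilon_j=3\Delta_j/\sigma_j$. Assign the run the cost

$$\epsilon_j^2/2=72\tau^2\kappa_jC^2/(nA)^2.$$

The values $\kappa_j$ sum to at most $V+1$ over updates. They sum to at most $V+3$ over runs, because at most one run per level is unfinished. The total cost is thus always at most $\rho_0$.

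The runs are interleaved, so we verify composition directly; see Lyu (2022) for a general theorem. Fix adjacent datasets $D,D'$, the analyst's randomness, and $a>1$. The likelihood of a partial transcript has one factor for each run and each Gaussian release. Let $R_i$ be the ratio of factor $i$ under $D$ to that under $D'$, and let $\rho_i$ be its cost. Under $D'$, each test or release changes only one $R_i$ and preserves its conditional mean.

For a run at level $j$, let $\chi_i$ be the affine function that agrees with $R\mapsto R^a$ at $e^{\pm\epsilon_j}$. Convexity gives $R_i^a\le\chi_i(R_i)$. Moreover, $\chi_i(1)$ is the $a$th moment of the likelihood ratio of $\epsilon_j$-DP randomized response, so $\chi_i(1)\le e^{a(a-1)\rho_i}$. It follows that

$$\prod_{\text{runs started}}\chi_i(R_i)e^{-a(a-1)\rho_i}\prod_{\text{releases made}}R_i^ae^{-a(a-1)\rho_i}$$

is a nonnegative supermartingale under $D'$, with initial value at most one. The number of steps is bounded. Hence $\mathbb E_{D'}[(\prod_iR_i)^a]\le e^{a(a-1)\rho_0}$. The answers are functions of the transcript. ∎

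### S2. Proof of Theorem 1

With probability at least $1-Te^{-\tau}$, every Laplace variable at level $j$ has magnitude at most $\sqrt{\kappa_j}/2$. On this event, a positive test implies $\|u_j\|\ge2\sqrt{\kappa_j}$, and a negative test implies $\|u_j\|\le4\sqrt{\kappa_j}$.

*Part (a).* Consider a pass in which all tests are negative. Put $\widehat F=\widehat L+g$ and

$$E_j=\min_{y\in\mathcal B}\{\widehat F(y)+\|y-\bar\beta\|^2/(2\gamma_j)\},$$

with minimizer $y_j$. Since $\mathcal B$ has diameter at most one, $E_0\le\min\widehat F+A/2$. Evaluating the objective at level $j+1$ at $y_j$ gives

$$E_{j+1}\le E_j+\|u_j\|^2/(2\gamma_j)\le E_j+8A.$$

By strong convexity, the answer $\hat\beta$ satisfies

$$g(\hat\beta)+\|y_J-\hat\beta\|^2/(2\gamma_J)\le g(y_J)+\|y_J-\bar\beta\|^2/(2\gamma_J).$$

Adding $\widehat L(\hat\beta)\le\widehat L(y_J)+C\|y_J-\hat\beta\|$ yields $\widehat F(\hat\beta)\le E_J+C^2\gamma_J/2$. The choice of $J$ ensures that $C^2\gamma_J\le A$, which proves (a).

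*Part (b).* For each update, write $u$, $\kappa$, $\bar\beta$, and $g$ for the values it uses. Define

$$W(\pi)=-\log\frac{dw}{dw_0}(\pi)+\sum_{\text{updates so far}}\left\{\langle u,\bar\beta-\pi(g)\rangle-\frac{\|u\|^2}8-\frac\kappa2\right\}.$$

An update multiplies $(dw/dw_0)^{-1}(\pi)$ by $\int e^{\langle\tilde u,\pi(g)-\pi'(g)\rangle}w(d\pi')$. The expectation of this factor over the Gaussian noise is at most

$$e^{\kappa/2}\int e^{\langle u,\pi(g)-\pi'(g)\rangle}w(d\pi')\le\exp\left\{\frac\kappa2+\langle u,\pi(g)-\bar\beta\rangle+\frac{\|u\|^2}8\right\}.$$

The last step is Hoeffding's lemma. Under $w$, the variable $\langle u,\bar\beta-\pi'(g)\rangle$ has mean zero and lies in an interval of length $\|u\|$.

Thus $\int e^W dw_0$ is a nonnegative supermartingale starting at one. By Ville's inequality, it never exceeds $e^\tau$, except with probability $e^{-\tau}$. As in PAC-Bayesian arguments, apply the inequality $\int f\,d\nu\le m(\nu)+\log\int e^fdw_0$ to $f=W$ and to $f=\log(dw/dw_0)$. Adding the results gives, for all $\nu$ and at all times,

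$$\sum_{\text{updates}}\left\{\langle u,\bar\beta-\beta_t^\nu\rangle-\frac{\|u\|^2}8-\frac\kappa2\right\}\le2m(\nu)+\tau, \tag{S.1}$$

where $t$ indexes the regularizer being processed.

If $\widehat{\mathcal E}_t(\beta_t^\nu)\le A$, then (3.1), with $\gamma=\kappa/A$, gives $\langle u,\bar\beta-\beta_t^\nu\rangle\ge\|u\|^2-\kappa$. Each summand in (S.1) is therefore at least

$$\tfrac78\|u\|^2-\tfrac32\kappa\ge2\kappa.$$

Consequently $S\le m(\nu)+\tau/2\le V$ at all times. ∎

### S3. Proof of Theorem 2

*Privacy.* Choose $c_0$ so that $\tau\ge6$ and there are at most $\tau$ epochs. By Proposition 1, each epoch is $\rho/(8\tau^2)$-zCDP. The full transcript is therefore $\rho/(8\tau)$-zCDP. In particular, it is both $\rho$-zCDP and $(1,e^{-\tau})$-DP.

*Preparation.* Fix an epoch. Put $\bar\ell=\ell\,1\{b\le C\}$ and $\bar L=\mathbb E[\bar\ell]$. We have

$$1\le C\le1/\alpha,\qquad\tau/n\le\alpha^2,\qquad J\le c\log(e/\alpha).$$

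The function $L-\bar L$ is $\alpha$-Lipschitz. Indeed, for finite $k$, $\mathbb E[b1\{b>C\}]\le C^{1-k}=\alpha$, and for $k=\infty$ nothing is discarded. The quantity $T$ in Theorem 1 is at most a fixed power of $nQ$.

We show that two statements hold outside an event of probability $(nQ)^ce^{-\tau}$.

- **(I)** For every $t$, $\mathcal E_t(\beta_t^\nu)\le\alpha$ implies $\widehat{\mathcal E}_t(\beta_t^\nu)\le A$.
- **(II)** Every answer given in the epoch satisfies $\mathcal E_t(\hat\beta_t)\le cJ\alpha$.

Under (A3)(ii), statement (I) holds for all $\nu$ at once. Under (A3)(i), we prove it for one deterministic $\nu$, chosen so that $r(\nu)$ is within a factor of two of its infimum.

*Case (A3)(ii).* Let $U=\sup_{\mathcal B}|\widehat L-\bar L|$. Each loss is a 1-Lipschitz function of $b(z)x^\top(\beta-\beta_0)/\|x\|$ that vanishes at zero. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give $\mathbb EU\le4/\sqrt n$.

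The functions $\bar\ell(\beta,\cdot)$ are bounded by $C$ and have second moments at most one. For such a class, the inequality of Bousquet (2002) gives

$$U\le2\mathbb EU+\sqrt{2\tau/n}+3C\tau/n\le13\alpha$$

with probability at least $1-e^{-\tau}$. Empirical and population excess risks then differ by at most $27\alpha$, for every point and every regularizer. This proves (I), and (II) follows from Theorem 1(a).

*Case (A3)(i).* We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If $\|Y\|\le C$ and $\mathbb E\|Y\|^2\le1$, the mean of $n$ independent copies is within $\sqrt{2\tau/n}+4C\tau/(3n)$ of $\mathbb EY$ with probability at least $1-2e^{-\tau}$. Here this deviation is at most $3\alpha$.

Let $\beta_t^*$ minimize $\bar L+g_t$. Both $\beta_t^*$ and $\beta_t^\nu$ are deterministic. With probability at least $1-4Qe^{-\tau}$, for all $t$,

$$\|\nabla(\widehat L-\bar L)(\beta_t^*)\|\le3\alpha,\qquad|(\widehat L-\bar L)(\beta_t^\nu)-(\widehat L-\bar L)(\beta_t^*)|\le3\alpha. \tag{S.2}$$

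Following Carmon et al. (2024), we separate the nonnegative Bregman term

$$\phi_t(\beta,z)=\bar\ell(\beta,z)-\bar\ell(\beta_t^*,z)-\langle\nabla\bar\ell(\beta_t^*,z),\beta-\beta_t^*\rangle\in[0,2C].$$

Write $\bar\phi_t(\beta)$ and $\widehat\phi_t(\beta)$ for its population and sample means. Optimality of $\beta_t^*$ gives

$$H_t(\beta):=\langle\nabla\bar L(\beta_t^*),\beta-\beta_t^*\rangle+g_t(\beta)-g_t(\beta_t^*)\ge0.$$

The excess risk for $\bar L+g_t$ equals $\bar\phi_t+H_t$. By (S.2),

$$(\widehat L+g_t)(\beta)-(\widehat L+g_t)(\beta_t^*)\ge\widehat\phi_t(\beta)+H_t(\beta)-3\alpha. \tag{S.3}$$

In particular, $\widehat{\mathcal E}_t(\beta_t^*)\le3\alpha$. The second bound in (S.2) now gives $\widehat{\mathcal E}_t(\beta_t^\nu)\le\mathcal E_t(\beta_t^\nu)+7\alpha$, which proves (I).

Put $A_1=(8J+2)A$. By Theorem 1(a) and (S.3), all answers in the epoch satisfy

$$\widehat\phi_t(\hat\beta_t)+H_t(\hat\beta_t)\le A_1, \tag{S.4}$$

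except on an event of probability $\zeta'\le(nQ)^ce^{-\tau}$.

It remains to bound $\bar\phi_t(\hat\beta_t)$, for which we use the generalization property of DP (Bassily et al., 2016). Let $t$ be the first index answered in the epoch with $\bar\phi_t(\hat\beta_t)>4A_1$, and set $f=\phi_t(\hat\beta_t,\cdot)$. Set $f=0$ if there is no such index, and let $q$ be the probability that one exists.

For fixed $\mathcal D$, the function $f$ is determined by the $(1,e^{-\tau})$-DP transcript. Exchanging $z_i$ with an independent copy $z$ shows that $\mathbb Ef(z)\le e\,\mathbb Ef(z_i)+2Ce^{-\tau}$. Averaging over $i$ and using (S.4), we get

$$4A_1q\le e(A_1q+2C\zeta')+2Ce^{-\tau}.$$

Since $4-e>1$ and $C/A_1\le n$, we obtain $q\le n(6\zeta'+2e^{-\tau})$. Outside these exceptional events, every answer has $\mathcal E_t(\hat\beta_t)\le5A_1+\alpha$. This proves (II).

*Conclusion.* For large $c_0$, statements (I) and (II) and the conclusions of Theorem 1 hold in all epochs with probability at least $1-\zeta$.

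Suppose first that $r\le1/4$. Take $\nu$ with $r(\nu)\le2r$, using the choice made above under (A3)(i). Some epoch has $r(\nu)\le\alpha<2r(\nu)$, and its budget satisfies

$$V=\frac{900}{592}\,\frac{\rho n^2\alpha^{2k/(k-1)}}{\tau^4}-3\ge\frac32\{m(\nu)+\tau\}-3\ge m(\nu)+\tau.$$

By (I) and Theorem 1(b), this epoch never halts if it is reached. Every answer is therefore given in an epoch with $\alpha<4r$, and (II) gives the result.

If $r>1/4$, it suffices to bound all excess risks by a constant. Statement (II) does so for answers given within epochs. A minimizer of $g_t$ has excess risk at most one, because $L$ is 1-Lipschitz. ∎

### S4. Proofs of Corollaries 1 and 2

*Corollary 1.* The $s$-sparse points of $\mathcal B$ have a $1/n$-net with at most $(3np)^s$ elements. Consider a list of net points $y_1,\dots,y_M$ and values $l_1,\dots,l_M\in[-1,1]\cap n^{-1}\mathbb Z$. Associate with it the rule

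$$\pi(g)\in\arg\min_{\mathcal B}(\Phi+g),\qquad\Phi(\beta)=\min_{i\le M}\{l_i+\|\beta-y_i\|\}.$$

Let the prior choose $s$ uniformly among the values with a nonempty net, choose $M\ge1$ with probability $2^{-M}$, and choose the list uniformly. Each such rule has description length at most $cMs\log(np)$.

Given a set $X$ satisfying (5.1), round its points to the net and round each $L(y_i)$ up to obtain $l_i$. Since $L$ is 1-Lipschitz,

$$L(\beta)\le\Phi(\beta)\le L(\beta)+2\operatorname{dist}(\beta,X)+3/n.$$

Hence $\mathcal E_t\{\pi(g_t)\}\le2\alpha+3/n$ for every $t$. Apply Theorem 2 to the point mass at this rule. ∎

*Corollary 2.* Put $e_0=n^{-1/2}+\{\sqrt p/(n\sqrt\rho)\}^{1-1/k}$. If $e_0>1$, minimizing each $g_t$ suffices. Otherwise, let $C_0=e_0^{-1/(k-1)}$.

On half of the data, release the sample mean of $\nabla\ell(\beta_0,z)1\{b(z)\le C_0\}$ with the $\rho$-zCDP Gaussian mechanism. Call the result $v$. The truncation bound, Bernstein's inequality, and the Gaussian tail bound give

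$$\|v-\nabla L(\beta_0)\|\le e_0+c\left\{\sqrt{\frac\tau n}+\frac{C_0\tau}n+\frac{C_0\sqrt{p\tau}}{n\sqrt\rho}\right\}\le c\tau e_0$$

with probability at least $1-\zeta/2$.

On the other half, use the loss $\ell(\beta,z)-\langle\nabla\ell(\beta_0,z),\beta-\beta_0\rangle$ and the regularizers $g_t+\langle v,\cdot\rangle$. By (A4), this loss satisfies (A2) with $k=\infty$. Conditional on $v$, assumption (A3) is preserved. The modified and original excess risks differ by at most $\|v-\nabla L(\beta_0)\|$. Corollary 1, with failure probability $\zeta/2$, now gives the bound. The two halves are disjoint, so the whole procedure is $\rho$-zCDP. ∎

### S5. Proof of Theorem 3

(a) This is the group privacy argument of Bun and Steinke (2016). Let $w$ be the output law on a fixed dataset, and let $\nu$ be the output law on a sample from $\mathcal D$. Group privacy and convexity give $\mathrm{KL}(\nu\|w)\le\rho n^2$. Since $\nu\{K_{\mathcal D}(\alpha)\}\ge1/2$, data processing gives

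$$\rho n^2\ge\frac12\log\frac1{w\{K_{\mathcal D}(\alpha)\}}-\log2.$$

Take the supremum over $\mathcal D$.

(b) Identify rules with elements of $\mathcal B^Q$, and choose $w_0$ within $\tau$ of the infimum defining $m^*(\alpha)$. Let $\nu$ be $w_0$ conditioned on $K_{\mathcal D}(\alpha)$, so that $m(\nu)\le m^*(\alpha)+\tau$. The set $K_{\mathcal D}(\alpha)$ is closed and convex, so it contains the mean of $\nu$. The condition on $n$ gives $r(\nu)\le3\alpha$, and Theorem 2 applies. ∎

### S6. Proof of Theorem 4

The construction combines the rare records of Barber and Duchi (2014) with a maximum over nearly orthogonal directions, as in Feldman (2016). Set

$$p'=\lfloor p/2\rfloor,\qquad d=p'M,\qquad q=\frac1{32}\min\left\{1,\frac{\sqrt d}{n\epsilon}\right\}.$$

For $\theta\in[-1,1]^d$, let a record be zero with probability $1-q$. Otherwise, let it be a vector of $d$ independent signs with mean $\theta$. The next lemma adapts the fingerprinting argument of Bun et al. (2017).

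**Lemma 1.** *If $\theta$ is uniform on $[-1,1]^d$, every $(\epsilon,\delta)$-DP estimator $\hat\theta\in[-1,1]^d$ satisfies $\mathbb E\|\hat\theta-\theta\|^2\ge d/6$.*

*Proof.* Condition on the index set $I$ of nonzero records. Differentiating the likelihood gives, for each coordinate $l$,

$$\mathbb E_\theta\Big[\hat\theta_l\sum_{i\in I}(z_{il}-\theta_l)\Big]=(1-\theta_l^2)\,\frac{\partial}{\partial\theta_l}\mathbb E_\theta\hat\theta_l.$$

Integration by parts yields $2\mathbb E\langle\hat\theta,\theta\rangle=\sum_{i\in I}\mathbb EY_i$, where $Y_i=\langle\hat\theta,z_i-\theta\rangle\in[-2d,2d]$.

Define $Y_i'$ in the same way, but compute the estimator with $z_i$ replaced by an independent copy. Then $Y_i'$ has mean zero and variance at most $d$. Its positive and negative parts thus have equal means, each at most $\sqrt d/2$. Applying DP to the two parts separately gives

$$\mathbb EY_i\le\sinh(\epsilon)\sqrt d+4d\delta\le1.2\epsilon\sqrt d+4d\delta.$$

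Since $\mathbb E|I|=nq$ and $\mathbb E\|\theta\|^2=d/3$,

$$\mathbb E\|\hat\theta-\theta\|^2\ge d/3-nq(1.2\epsilon\sqrt d+4d\delta)\ge d/6.\qquad∎$$

Choose $a_1,\dots,a_M\in\{\pm1/\sqrt{p'}\}^{p'}$ with $\langle a_t,a_l\rangle\le1/2$ for $t\ne l$. Such vectors exist by Hoeffding's inequality, since $\binom M2e^{-p'/8}<1$. Divide $z$ and $\theta$ into $M$ blocks $z^{(t)}$ and $\theta^{(t)}$ of length $p'$. Padding with a zero if $p$ is odd, define

$$v_t(z)=(a_t,z^{(t)}/\sqrt{p'}),\qquad o_t=(a_t/4,0).$$

For an amplitude $h>0$, let $\ell(\beta,0)=0$. For $z\ne0$, set

$$\ell(\beta,z)=h\max_{v\in\operatorname{conv}\{v_1(z),\dots,v_M(z)\}}\left\{\langle v,\beta\rangle-\frac{\|v\|^2}{128}\right\}.$$

Its gradient is $h$ times the projection of $64\beta$ onto the convex hull. The loss is therefore convex, and its gradient is $64h$-Lipschitz with norm at most $\sqrt2h$. Take $g_t(\beta)=36qh\|\beta-o_t\|^2$.

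If $\|\beta-o_t\|\le1/48$, then for every $l\ne t$,

$$64\langle\beta,v_t-v_l\rangle\ge64\left(\frac18-\frac{\sqrt8}{48}\right)\ge4\ge\langle v_t,v_t-v_l\rangle.$$

The projection is then $v_t$. It follows that $L+g_t$ is minimized at

$$\beta_t^*=o_t-\frac1{72}\big(a_t,\theta^{(t)}/\sqrt{p'}\big).$$

Indeed, this point lies in $\mathcal B$, is within $1/48$ of $o_t$, and is stationary.

Define $\hat\theta^{(t)}$ by multiplying the second block of $\hat\beta_t$ by $-72\sqrt{p'}$ and clipping each coordinate to $[-1,1]$. Strong convexity gives

$$\max_t\mathcal E_t(\hat\beta_t)\ge\frac{36qh}M\sum_t\|\hat\beta_t-\beta_t^*\|^2\ge\frac{qh}{144}\,\frac{\|\hat\theta-\theta\|^2}d.$$

The last ratio lies in $[0,4]$ and has mean at least $1/6$ by Lemma 1. For some $\theta$, it is therefore at least $1/12$ with probability at least $1/48$.

Taking $h=q^{-1/k}/2$ satisfies (A2) and proves the first bound. For $M=1$, the loss is affine, so (A4) holds. Taking $h=1/64$ satisfies (A2) and (A4) for every $M$ and proves the bound with exponent one. In both cases, each gradient coordinate has $L^k$ norm at most $1/(2\sqrt{p'})$, which verifies the claim after the theorem. ∎

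## References

Asi, H., Liu, D. and Tian, K. (2024). Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. arXiv:2406.02789.

Barber, R. F. and Duchi, J. C. (2014). Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451.

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U. and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. *STOC*.

Beimel, A., Nissim, K. and Stemmer, U. (2013). Characterizing the sample complexity of private learners. *ITCS*.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* **334**, 495–500.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

Bun, M., Steinke, T. and Ullman, J. (2017). Make up your mind: The price of online queries in differential privacy. *SODA*.

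Carmon, D., Livni, R. and Yehudayoff, A. (2024). The sample complexity of ERMs in stochastic convex optimization. *AISTATS*.

Dwork, C. and Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy*. Now Publishers.

Dwork, C., Rothblum, G. N. and Vadhan, S. (2010). Boosting and differential privacy. *FOCS*.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.

Feldman, V., Guzmán, C. and Vempala, S. (2017). Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*.

Feldman, V., Koren, T. and Talwar, K. (2020). Private stochastic convex optimization: Optimal rates in linear time. *STOC*.

Hardt, M. and Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

Hu, L., Ni, S., Xiao, H. and Wang, D. (2022). High dimensional differentially private stochastic optimization with heavy-tailed data. *PODS*.

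Kamath, G., Liu, X. and Zhang, H. (2022). Improved rates for differentially private stochastic convex optimization with heavy-tailed data. *ICML*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, J. and Talwar, K. (2019). Private selection from private candidates. *STOC*.

Lowy, A. (2026). Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492.

Lowy, A. and Razaviyayn, M. (2023). Private stochastic optimization with large worst-case Lipschitz parameter. *ALT*.

Lyu, X. (2022). Composition theorems for interactive differential privacy. *NeurIPS*.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

Roth, A. and Roughgarden, T. (2010). Interactive privacy via the median mechanism. *STOC*.

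Steinke, T. and Ullman, J. (2017). Tight lower bounds for differentially private selection. *FOCS*.

Ullman, J. (2015). Private multiplicative weights beyond linear queries. *PODS*.

Wang, D., Xiao, H., Devadas, S. and Xu, J. (2020). On differentially private stochastic convex optimization with heavy-tailed data. *ICML*.

Xie, H., Pietrosanu, M., Liu, Y., Tu, W., Jiang, B. and Kong, L. Differentially private regularized stochastic convex optimization with heavy-tailed data. *Statistica Sinica*, doi:10.5705/ss.202022.0282.
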